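# A Kraft inequality for simultaneous drift conditions of iterated reversible MCMC kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergodicity theorems for adaptive MCMC usually assume one drift function for all kernels. We ask how long kernels with unrelated drift functions must be run before a common one is forced to exist.

Let $P_1,\dots,P_k$ be irreducible, aperiodic and reversible with respect to the same target. Suppose that each $P_\gamma$ has its own geometric drift condition, with rate $\lambda_\gamma$, towards a common one-step small set, or else that each $P_\gamma$ has spectral gap at least $1-\lambda_\gamma$. Put $h(\lambda)=2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}$. If $\sum_\gamma e^{-m_\gamma h(\lambda_\gamma)}\le e^{-4}$, then the iterates $P_\gamma^{m_\gamma}$ satisfy a simultaneous geometric drift condition on a set of full measure. If the sum is at least $e^{20}$, there are kernels with these rates whose iterates fail even the weakest simultaneous drift condition, and for which containment can fail.

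For $k$ kernels with gap $g$, the worst-case run length is therefore $(\log k+O(1))/h(1-g)$ up to rounding. The $O(1)$ is absolute, and $h(1-g)\sim4g$ as $g\to0$.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm chooses its transition kernel while it runs, as in the adaptive Metropolis algorithm of Haario *et al.* [8]. Roberts and Rosenthal [13] proved that diminishing adaptation and containment together give ergodicity. Containment is usually checked through a *simultaneous* drift condition, in which one test function serves every kernel. Geometric conditions of this kind appear in [13], and subgeometric ones in Bai [2], Atchadé and Fort [1], and Brown and Rosenthal [3].

Samplers analysed separately come with different test functions, which need not be comparable. Bai [2, Remark 3.2] considers merging individual test functions by taking their supremum. In Section 5.3 of the same paper he exhibits two Metropolis–Hastings kernels for which the simultaneous conditions fail. This suggests a question.

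*Given only the convergence rates of several kernels with a common target, for how many steps must each be run so that a simultaneous drift condition is guaranteed?*

We answer it, up to absolute constants, for finite families of reversible kernels. Let $P_\gamma$ have rate $\lambda_\gamma$, in the sense of drift or of spectral gap (conditions (D) and (S) below), and run it for $m_\gamma$ steps. The answer is governed by

$$Z=\sum_{\gamma=1}^k\exp\{-m_\gamma h(\lambda_\gamma)\}. \tag{1}$$

A common geometric drift function, finite almost everywhere, exists if $Z\le e^{-4}$. It need not exist if $Z\ge e^{20}$. When all the numbers $m_\gamma h(\lambda_\gamma)$ are large enough, $e^{20}$ can be replaced by any constant greater than $2$. The criterion has the form of Kraft's inequality in coding theory [6], with $m_\gamma h(\lambda_\gamma)$ as the code length of the $\gamma$th kernel.

To our knowledge, earlier work either assumes a common drift function or derives it from the structure of a particular family. The closest results in MCMC are due to Chimisov *et al.*, who obtain local simultaneous drift for random scan Gibbs samplers [4] and study increasingly long runs between adaptations under simultaneous drift assumptions [5]. Waiting between switches is also the dwell-time method of switched systems [11]. That method compares the individual Lyapunov functions with each other. We make no such comparison and use the common invariant measure instead.

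The function $h$ comes from random walks on groups. Gouëzel, Mathéus and Maucourant [7], improving on Ledrappier [10], showed that it is the sharp lower bound for the asymptotic entropy of a symmetric random walk with spectral radius $\lambda$. We borrow their symmetrization and convexity argument. Our additions are a finite-time $L^p$ estimate whose loss is bounded uniformly in $\lambda$ and in the number of steps, its use to build a drift function, and a matching construction.

Section 2 fixes notation, and Section 3 states the drift conditions and relates them to containment. Section 4 proves the necessary condition (Theorem 4.1). Section 5 proves the sufficient condition (Theorem 5.1).

## 2 Terminology

Let $\pi$ be a probability measure on a space $\mathcal X$ with a countably generated $\sigma$-algebra. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\|\cdot\|$ for total variation distance.

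A sub-Markov kernel $K$ is *symmetric* if $\pi(dx)K(x,dy)$ is a symmetric measure. A symmetric Markov kernel is *reversible*. A set $D$ is *small* for $P$ if $P^N(x,\cdot)\ge\delta\nu$ on $D$ for some $N\ge1$, $\delta>0$ and probability measure $\nu$. The same then holds for every larger $N$, with another $\nu$.

An *adaptive algorithm* on a family $\{T_\gamma\}$ of $\pi$-invariant kernels is a process $(X_n,\Gamma_n)$ in which $X_{n+1}$ has law $T_{\Gamma_n}(X_n,\cdot)$ given the past. For a given starting point, we use three notions.

- The algorithm is *ergodic* if $\|P(X_n\in\cdot)-\pi\|\to0$.
- It has *diminishing adaptation* if $\sup_x\|T_{\Gamma_{n+1}}(x,\cdot)-T_{\Gamma_n}(x,\cdot)\|\to0$ in probability.
- It satisfies *containment* if $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability for every $\epsilon>0$, where $M_\epsilon(x,\gamma)=\inf\{n\ge1:\|T_\gamma^n(x,\cdot)-\pi\|<\epsilon\}$.

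For $\lambda\in(0,1)$ put

$$\sigma=\sqrt{1-\lambda^2},\qquad a_\pm=\frac{1\pm\sigma}{2},\qquad L=\log\frac{a_+}{a_-},\qquad h(\lambda)=\sigma L .$$

Then $2\sqrt{a_+a_-}=\lambda$, $\cosh(L/2)=1/\lambda$ and $\tanh(L/2)=\sigma$. The function $h$ decreases continuously from $\infty$ to $0$. Comparing power series in $\sigma$ gives

$$L\lambda^2<2\sigma,\qquad \max\{4(1-\lambda),\,2\log(1/\lambda)\}\le h(\lambda)\le4\log(1/\lambda). \tag{2}$$

## 3 Individual and Simultaneous Drift Conditions

Let $P_1,\dots,P_k$ be Markov kernels and $\lambda_1,\dots,\lambda_k\in(0,1)$. The following conditions involve no common test function.

- **R:** Each $P_\gamma$ is reversible with respect to $\pi$, $\phi$-irreducible and aperiodic.
- **D:** There are a set $C$ with $\pi(C)>0$, a constant $\delta>0$, probability measures $\nu_\gamma$ and functions $V_\gamma:\mathcal X\to[1,\infty)$ such that $P_\gamma(x,\cdot)\ge\delta\nu_\gamma$ on $C$ and $P_\gamma V_\gamma\le\lambda_\gamma V_\gamma$ on $C^c$.
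- **S:** $\langle f,P_\gamma f\rangle\le\lambda_\gamma\|f\|_2^2$ for every $\gamma$ and every $f\in L^2(\pi)$ with $\pi(f)=0$.

Given positive integers $m_\gamma$, write $T_\gamma=P_\gamma^{m_\gamma}$. The simultaneous geometric drift condition is the following.

- **G:** There are a measurable $V:\mathcal X\to[1,\infty]$ with $\pi(V)<\infty$ and constants $\rho<1$, $b<\infty$ such that $T_\gamma V\le\rho V+b$ for every $\gamma$. Moreover, every set $\{V\le R\}$ with $R<\infty$ is small for every $P_\gamma$.

Under (G), the set $\mathcal X_0=\{V<\infty\}$ has full measure and is absorbing for every $T_\gamma$.

**Remark 3.1.** On $\mathcal X_0$, condition (G) gives the simultaneous polynomial ergodicity of [2] with any number of nested drift conditions. Take $\Lambda=2/(1-\rho)$, test functions $\Lambda^jV$, constants $b_j=\Lambda^{j+1}b$, and the small set $\{V\le R\}$ with $R\ge2\Lambda b$ large.

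We use two known results.

**Theorem 3.1** (Roberts and Rosenthal [13]). *Containment and diminishing adaptation imply ergodicity.*

**Theorem 3.2** (Harris' theorem; Hairer and Mattingly [9, Theorem 1.3]). *Let $\pi T=\pi$ and $TV\le\rho V+b$, where $V\ge0$ is finite and integrable and $\rho<1$. Suppose that $T(x,\cdot)\ge\delta\nu$ on $\{V\le R\}$ for some $R>2b/(1-\rho)$. Then $\|T^n(x,\cdot)-\pi\|\le cr^n(1+V(x))$, where $c<\infty$ and $r<1$ depend only on $\rho,b,R,\delta$.*

They show that (G) controls adaptation over all mixtures of the $T_\gamma$.

**Proposition 3.3.** *Assume (R) and (G). For probability vectors $w$ let $T_w=\sum_\gamma w_\gamma T_\gamma$. Every adaptive algorithm on $\{T_w\}$ started in $\mathcal X_0$ satisfies containment. It is ergodic if it has diminishing adaptation.*

*Proof.* Let $R>2b/(1-\rho)^2$. Choose $N$ and $\delta$ so that every $T_\gamma^N$ is minorized on $\{V\le R\}$ with constant $\delta$. Some $w_\gamma$ is at least $1/k$, so $T_w^N$ is minorized there with constant $\delta k^{-N}$. Also $T_w^NV\le\rho V+b/(1-\rho)$.

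Theorem 3.2 now bounds $M_\epsilon(x,w)$ by a nondecreasing function of $V(x)$, uniformly in $w$. Since $E\,V(X_n)\le V(x_0)+b/(1-\rho)$, containment holds. Theorem 3.1 gives the last claim. □

The next lemma is the Schur test. See [14] for related bounds.

**Lemma 3.4.** *Under (R) and (D), $\langle g,P_\gamma g\rangle\le\lambda_\gamma\|g\|_2^2$ for every $g\in L^2(\pi)$ that vanishes on $C$.*

*Proof.* Integrate
$$2|g(x)g(y)|\le g(x)^2\frac{V_\gamma(y)}{V_\gamma(x)}+g(y)^2\frac{V_\gamma(x)}{V_\gamma(y)}$$
against the symmetric measure $\pi(dx)P_\gamma(x,dy)$. □

## 4 A necessary condition on the run lengths

**Theorem 4.1.** *Let $\lambda_\gamma\in(0,1)$ and integers $m_\gamma\ge1$ be given, and define $Z$ by (1). Suppose that either*

*(i) $Z\ge e^{20}$; or*

*(ii) $Z\ge A$ for some $A>2$, and $\min_\gamma m_\gamma h(\lambda_\gamma)\ge H_0(A)$, where $H_0(A)$ is a finite constant depending only on $A$.*

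*Then there are a target $\pi$ and kernels satisfying (R), (D) and (S) with these rates, for which the following hold.*

*(a) There is no measurable $V:\mathcal X\to[0,\infty]$, finite almost everywhere, such that $T_\gamma V\le V-1$ for all $\gamma$ outside a set that is small for $P_1$. In particular, (G) fails.*

*(b) An adaptive algorithm on $\{T_\gamma\}$, in which $\Gamma_n$ is a function of $X_n$, violates containment from a set of starting points of positive measure.*

*Proof.* Put $H_\gamma=m_\gamma h(\lambda_\gamma)+6$ in case (i), and $H_\gamma=m_\gamma h(\lambda_\gamma)$ in case (ii). Let
$$Z'=\sum_\gamma e^{-H_\gamma},\qquad t_\gamma=e^{-H_\gamma}/Z'.$$
We first work on the strip $\mathbb R\times[0,1)$ with the measure $\mu(d\ell\,dy)=e^{-\ell}d\ell\,dy$, and call $\ell$ the *level*. Partition $[0,1)$ into intervals $I_\gamma$ of lengths $t_\gamma$.

*Step 1: the kernels.* Fix $\gamma$ and drop it from the notation. Define $\lambda'\le\lambda$ by $mh(\lambda')=H$, and let $\sigma,a_\pm,L$ correspond to $\lambda'$.

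In Step 2 we choose a width $\Delta>0$ and a positive probability vector $(\omega_i)_{i\in\mathbb Z}$ with $\omega_0=t$. For all but finitely many $i$, the weight $\omega_i$ will be proportional to $e^{-|i-i_0|}$ for some real $i_0$. Partition $[0,1)$ into sets $E_i$ of measure $\omega_i$, with $E_0=I$. To a point $(\ell,y)$ with $y\in E_i$, attach the coordinates

$$z=\ell-\log(\omega_i/t),\qquad j=i+\lfloor z/\Delta\rfloor .$$

The pair $(z,j)$ determines $i$ and $\ell$. Under $\mu$ it has measure $te^{-z}dz$ times counting measure, and given $(z,j)$ the variable $y$ is uniform on $E_i$.

Let the kernel $Q$ keep $j$ fixed, move $z$ to $z-L$ with probability $a_+$ and to $z+L$ with probability $a_-$, and draw $y$ uniformly from the new $E_i$. Since $a_-=e^{-L}a_+$, the kernel $Q$ is reversible with respect to $\mu$. The function $e^{z/2}$ satisfies

$$Qe^{z/2}=(a_+e^{-L/2}+a_-e^{L/2})e^{z/2}=\lambda'e^{z/2}. \tag{3}$$

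One step changes $i$ by at most $L/\Delta+1$, and $\log\omega_i$ is Lipschitz in $i$. Hence one step changes the level by at most a constant $J$, which we take common to all $\gamma$.

*Step 2: the level rises.* Start $Q$ at any point with $y\in I$, so that $i=0$ and $z=\ell$, and run it for $m$ steps. Let $Y$ be the total decrease of $z$. By (2),
$$EY=m\sigma L=H,\qquad \operatorname{Var}Y=mL^2\lambda'^2\le2H .$$
The final index $i$ satisfies $|i-Y/\Delta|<1$, and the final level is $\ell'=\ell-Y+\log(\omega_i/t)$. Put $p_0=P(i=0)$, so that $p_0\le P(Y<\Delta)$. Since $\log(1/t)=H+\log Z'$,

$$E[\ell'-\ell]=-Hp_0+(1-p_0)\log Z'-E\big[\mathbf 1(i\ne0)\log(1/\omega_i)\big]. \tag{4}$$

In case (i) we have $H\ge6$ and $\log Z'\ge14$. Take $\Delta=\sqrt H$ and $\omega_i=ce^{-|i-\Delta|}$ for $i\ne0$. Here $c\ge1/e$, because $t\le e^{-20}$ and $\sum_ie^{-|i-\Delta|}\le(e+1)/(e-1)$. Hence $\log(1/\omega_i)\le2+|Y-H|/\Delta$ for $i\neq0$, and the last expectation in (4) is at most $2+\sqrt2$. Cantelli's inequality gives

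$$p_0\le\frac{2H}{2H+(H-\sqrt H)^2}=\frac{2}{H-2\sqrt H+3}\le\frac3H\le\frac12 .$$

So (4) is at least $-3+7-(2+\sqrt2)>1/2$.

In case (ii), fix $\eta>0$ with $A(\frac12-\eta)>1$. Take $N=\lfloor H^{1/4}\rfloor$, $\Delta=H/(N+\frac12)$ and $\omega_N=\omega_{N+1}=\frac12-\eta$. Spread the remaining mass $2\eta-t$ over the other $i\neq0$ in proportion to $e^{-|i-N|}$. For large $H$ these indices satisfy $\log(1/\omega_i)\le\log(3/\eta)+|i-N|$.

If $|Y-H|\le\Delta/2$, then $i\in\{N,N+1\}$. Otherwise $|i-N|\le4|Y-H|/\Delta$. Since $E|Y-H|/\Delta\le\sqrt{2H}/\Delta\to0$, the last expectation in (4) is at most $-\log(\frac12-\eta)+o(1)$ as $H\to\infty$. By (2),
$$p_0\le e^{\Delta/2}Ee^{-Y/2}=e^{\Delta/2}\lambda^m\le e^{\Delta/2-H/4},$$
so $Hp_0\to0$. Thus (4) is at least $\log(A(\frac12-\eta))-o(1)$, and the error depends only on $H$ and $A$. This defines $H_0(A)$.

Now consider the process that applies $Q_\gamma^{m_\gamma}$ whenever $y\in I_\gamma$. In both cases its level has bounded increments with conditional mean at least some $c_0>0$. By Azuma's inequality there is a constant $\ell_*$, independent of the starting point, such that with probability at least $1/2$

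$$\ell_n\ge\ell_0-\ell_*+c_0n/2\quad\text{for all }n. \tag{5}$$

After enlarging $\ell_*$, the same bound holds at the intermediate steps of the $n$th iteration.

*Step 3: a finite target.* Replace all points of level at most $0$ by one point $o$ of level $0$. Put $\pi=\frac23\delta_o+\frac13\mu|_{\{\ell>0\}}$. From $x\ne o$, let $P_\gamma$ move as $Q_\gamma$ does, going to $o$ when $Q_\gamma$ goes to a level at most $0$. For $x\ne o$ set
$$P_\gamma(o,dx)=\tfrac12P_\gamma(x,\{o\})\,\mu(dx),$$
and leave the remaining mass at $o$. Then $P_\gamma$ is reversible and $P_\gamma(o,\{o\})\ge1/2$.

Let $V_\gamma(o)=1$, and $V_\gamma=e^{(z+J)/2}t_\gamma^{-1/2}$ elsewhere. Since $z\ge\ell+\log t_\gamma$, this expression is at least $1$ at all levels above $-J$. By (3), $P_\gamma V_\gamma\le\lambda_\gamma V_\gamma$ away from $o$. So (D) holds with $C=\{o\}$ and $\delta=1$. The point $o$ is reached almost surely from everywhere, which gives (R).

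If $\pi(f)=0$, apply Lemma 3.4 to $g=f-f(o)$:
$$\langle f,(I-P_\gamma)f\rangle=\langle g,(I-P_\gamma)g\rangle\ge(1-\lambda_\gamma)\|g\|_2^2\ge(1-\lambda_\gamma)\|f\|_2^2 .$$
This is (S).

*Step 4: conclusion.* Let $\Gamma_n=\gamma$ when the second coordinate of $X_n$ lies in $I_\gamma$, and let $\Gamma_n=1$ at $o$. This algorithm agrees with the process of Step 2 until the level first reaches $0$ or below. So (5) holds with probability at least $1/2$ whenever $\ell_0>\ell_*$.

The level falls by at most $J$ per step. Hence every small set $D$ has bounded level, since a minorizing measure charges some set of bounded level. From all sufficiently high starting points, the algorithm then avoids $D$ forever with probability at least $1/2$. A function $V$ as in (a) would bound the mean hitting time of $D$ by $V(x_0)$, which is finite at almost all of these points. This proves (a). Condition (G) would supply such a function, with $D=\{V\le(b+1)/(1-\rho)\}$.

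Finally, $\|T_\gamma^n(x,\cdot)-\pi\|\ge\pi(\{o\})=2/3$ when the level of $x$ exceeds $nm_\gamma J$. So $M_{1/2}(X_n,\Gamma_n)\to\infty$ on the event (5), which proves (b). □

**Remark 4.1.** The theorem concerns drift conditions and containment. We do not claim that the algorithm in (b) has diminishing adaptation.

## 5 Simultaneous Geometric Drift for Iterated Kernels

### 5.1 Conditions

- **A1:** The finite family $P_1,\dots,P_k$ satisfies (R).
- **A2:** The family satisfies (D), or it satisfies (S), with rates $\lambda_1,\dots,\lambda_k$.
- **A3:** The run lengths satisfy $\sum_\gamma\exp\{-m_\gamma h(\lambda_\gamma)\}\le e^{-4}$.

**Remark 5.1.** Condition (D) requires no relation between the functions $V_\gamma$, and no bound on $P_\gamma V_\gamma$ over $C$. Under (S) no minorization is assumed.

### 5.2 Main Result

**Theorem 5.1.** *Under (A1)–(A3), the kernels $T_\gamma=P_\gamma^{m_\gamma}$ satisfy (G). Consequently, from $\pi$-almost every starting point, every adaptive algorithm on these kernels or their mixtures satisfies containment, and is ergodic if it has diminishing adaptation.*

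The proof is in Section 5.4. Together with Theorem 4.1 it gives the following.

**Corollary 5.2.** *Consider families of $k$ kernels satisfying (A1) and (A2) with a common rate $\lambda$. If*
$$m\ge\frac{\log k+4}{h(\lambda)},$$
*then the $m$th iterates of every such family satisfy (G). If*
$$1\le m\le\frac{\log k-20}{h(\lambda)},$$
*then the $m$th iterates of some such family do not.*

**Remark 5.2.** The constants $4$ and $20$ do not depend on $k$, $\lambda$, the target or the state space. We have not optimized them.

### 5.3 Examples

*Equal gaps.* Suppose that $k$ kernels satisfy (R) and each has spectral gap at least $g$. By (2), it suffices to run the chosen kernel for
$$m\ge\frac1g\Big(1+\frac{\log k}{4}\Big)$$
steps before choosing again. Since $h(1-g)\sim4g$, the factor $1/4$ cannot be reduced in the limit of small $g$ and large $k$.

*Unequal run lengths.* Under (A1) and (A2), let $(w_\gamma)$ be any positive probability vector. Then (A3) holds for
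$$m_\gamma=\left\lceil\frac{4+\log(1/w_\gamma)}{h(\lambda_\gamma)}\right\rceil .$$
Thus a preferred kernel with weight $1/2$ needs a run length that does not grow with the number of alternatives.

*Comparison with an $L^2$ bound.* Assume (R), and suppose that $P_\gamma$ has norm at most $\lambda_\gamma$ on centred functions. Then $T_\gamma$ satisfies (9) below with $p=2$, $B'=1$ and $\kappa=\lambda_\gamma^{m_\gamma}$. By Lemma 5.5, the condition $\sum_\gamma\lambda_\gamma^{2m_\gamma}<1$ suffices for (G). This can be better than (A3) for few kernels. For many kernels with small gaps, it asks for runs twice as long as necessary.

### 5.4 Proof of Theorem 5.1

Fix $\lambda\in(0,1)$ and $p>2$. Put $\varepsilon=1/p$, $q=1/(1-\varepsilon)$, $c=1-2\varepsilon$, and

$$r=\lambda\cosh(cL/2)=a_+e^{-\varepsilon L}+a_-e^{\varepsilon L},\qquad \beta=\frac{c\sinh(cL/2)}{\sinh(L/2)},\qquad \alpha=\frac{r-\beta}{\lambda}. \tag{6}$$

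Note that $0<r\le1$.

**Lemma 5.3.** *We have $\alpha\geq\varepsilon$. For $0\le s'\le s$ and $0\le t'\le t$,*
$$\tfrac12\big(s^\varepsilon t'^{\,1-\varepsilon}+t^\varepsilon s'^{\,1-\varepsilon}\big)\le\alpha\sqrt{st}+\tfrac\beta2(s'+t'). \tag{7}$$

*Proof.* Define $\psi$ on $[1,\infty)$ by $\psi(\cosh\tau)=\cosh(c\tau)$. Its derivative is $c\sinh(c\tau)/\sinh\tau$. This is at most $c^2$, and it decreases in $\tau>0$ because $\tau\coth\tau$ increases. So $\psi$ is concave and lies below its tangent at $1/\lambda$:
$$\cosh(c\tau)\le\alpha+\beta\cosh\tau .$$
We have $\beta\le c^2\le1-\varepsilon$, and taking $\tau=0$ gives $\alpha\ge1-\beta\ge\varepsilon$. For $s,t>0$, taking $\tau=\frac12\log(t/s)$ and multiplying by $\sqrt{st}$ gives (7) when $s'=s$ and $t'=t$.

In general, (7) is trivial if $st=0$. By symmetry and homogeneity we may therefore assume $1=s\le t$. Since $\beta\le1-\varepsilon$, the functions $s'\mapsto t^\varepsilon s'^{\,1-\varepsilon}-\beta s'$ and $t'\mapsto t'^{\,1-\varepsilon}-\beta t'$ are nondecreasing on $[0,1]$. So we may also assume $s'=1$ and $1\le t'\le t$. The case already proved gives
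$$\tfrac12\big(t'^{\,1-\varepsilon}+t'^{\,\varepsilon}\big)\le\alpha\sqrt{t'}+\tfrac\beta2(1+t').$$
Now add $\frac12(t^\varepsilon-t'^{\,\varepsilon})\le\alpha(\sqrt t-\sqrt{t'})$, which follows by differentiation from $\alpha\ge\varepsilon$ and $\varepsilon<1/2$. □

The next lemma is the main estimate. We apply (7) once to a sum over all $m$ times, so that its loss is incurred once rather than at every step.

**Lemma 5.4.** *Let $K$ be a symmetric sub-Markov kernel such that, for some $B<\infty$,*
$$\langle g,Kg\rangle\le\lambda\|g\|_2^2+B\,\pi(g)^2\quad\text{for all bounded }g\ge0. \tag{8}$$
*Let $m\ge1$ and $\kappa=\kappa_p(\lambda,m)=(r/\beta)^{1/q}r^m$. Then there is $B'<\infty$ such that*
$$\big\|(K^mg-B'\|g\|_p)_+\big\|_p\le\kappa\|g\|_p\quad\text{for all nonnegative }g\in L^p(\pi). \tag{9}$$
*Moreover,*
$$\lim_{p\to\infty}\kappa_p(\lambda,m)^p=\exp\{2+L\lambda^2/\sigma-mh(\lambda)\}<e^{4-mh(\lambda)}. \tag{10}$$

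*Proof.* Let $f\ge0$ be bounded and $f_j=r^{-j}K^jf$. Put
$$u=\sum_{j=0}^{m-1}f_j^q,\qquad v=\sum_{j=1}^mf_j^q,\qquad w=\sum_{j=0}^mf_j^q .$$
Since $Kf_j=rf_{j+1}$, Minkowski's integral inequality in $\ell^q$ gives $rv^{1/q}\le K(u^{1/q})$. Multiply by $v^\varepsilon\le w^\varepsilon$ and integrate:
$$r\,\pi(v)\le\iint w(x)^\varepsilon u(y)^{1-\varepsilon}\,\pi(dx)K(x,dy).$$
Symmetrize the integrand, and apply (7) with $(s,s')=(w(x),u(x))$ and $(t,t')=(w(y),u(y))$. Using $K1\le1$ and then (8), we obtain
$$r\,\pi(v)\le\alpha\langle\sqrt w,K\sqrt w\rangle+\beta\pi(u)\le\alpha\lambda\pi(w)+\beta\pi(u)+\alpha B\,\pi(\sqrt w)^2 .$$
Now $v=u-f^q+f_m^q$, $w=u+f_m^q$ and $r=\alpha\lambda+\beta$. The terms in $\pi(u)$ cancel, leaving
$$\beta\,\pi(f_m^q)\le r\,\pi(f^q)+\alpha B\,\pi(\sqrt w)^2 .$$
We have $w^{1/q}\le\sum_jf_j$, $\pi(K^jf)\le\pi(f)$ and $q<2$. Jensen's inequality therefore gives $\pi(\sqrt w)^2\le\big((m+1)r^{-m}\pi(f)\big)^q$. Taking $q$th roots, we find a constant $B'$, independent of $f$, with
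$$\|K^mf\|_q\le\kappa\|f\|_q+B'\pi(f). \tag{11}$$

For bounded $g\ge0$, put $G=(K^mg-B'\|g\|_p)_+$ and $f=G^{p-1}$. By symmetry, Hölder's inequality and (11),
$$\|G\|_p^p+B'\|g\|_p\,\pi(f)=\langle f,K^mg\rangle=\langle K^mf,g\rangle\le\big(\kappa\|G\|_p^{p-1}+B'\pi(f)\big)\|g\|_p .$$
This is (9) for bounded $g$. The general case follows by monotone convergence.

Finally, as $\varepsilon\to0$, (6) gives
$$\log r=-\varepsilon\sigma L+O(\varepsilon^2),\qquad\log\beta=-\varepsilon(2+L/\sigma)+O(\varepsilon^2).$$
Since $\kappa^p=(r/\beta)^{p-1}r^{mp}$, its logarithm tends to $2+L/\sigma-\sigma L-mh(\lambda)$. This is the limit in (10), and the strict inequality follows from (2). □

We next build the drift function by value iteration.

**Lemma 5.5.** *Assume (R), and let $1\le p<\infty$. Let $K_1,\dots,K_k$ be sub-Markov kernels such that $K_\gamma^{m_\gamma}$ satisfies (9) with constants $B'_\gamma$ and $\kappa_\gamma$, where $\sum_\gamma\kappa_\gamma^p<1$. Then there are $W:\mathcal X\to[1,\infty]$ in $L^p(\pi)$, $\rho<1$ and $b<\infty$ such that*
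$$K_\gamma^{m_\gamma}W\le\rho W+b\quad\text{everywhere, for every }\gamma. \tag{12}$$
*The sublevel sets of $W$ are small for every $P_\gamma$.*

*Proof.* For a $\phi$-irreducible aperiodic kernel, the state space is an increasing union of small sets [12, Proposition 5.5.5 and Theorem 5.5.7]. Intersecting over $\gamma$ and passing to a subsequence, we obtain sets $D_n\uparrow\mathcal X$ that are small for every $P_\gamma$ and satisfy $\pi(D_n^c)\le2^{-n}$. Then $W_0(x)=\min\{n\ge1:x\in D_n\}$ belongs to $L^p(\pi)$.

Choose $\rho<1$ with $S=\rho^{-p}\sum_\gamma\kappa_\gamma^p<1$. Put $M^p=\|W_0\|_p^p/(1-S)$ and $b=M\max_\gamma B'_\gamma$, and define
$$W_{n+1}=\max\Big\{W_0,\ \rho^{-1}\max_\gamma\big(K_\gamma^{m_\gamma}W_n-b\big)_+\Big\}.$$
The sequence is nondecreasing. If $\|W_n\|_p\le M$, then (9) gives
$$\|W_{n+1}\|_p^p\le\|W_0\|_p^p+SM^p=M^p .$$
By monotone convergence, $W=\lim W_n$ lies in $L^p(\pi)$ and satisfies (12). Since $W\ge W_0$, each sublevel set of $W$ lies in some $D_n$. □

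*Proof of Theorem 5.1.* By Proposition 3.3 it suffices to prove (G).

Suppose first that (S) holds. Then $P_\gamma$ satisfies (8) with rate $\lambda_\gamma$ and $B=1$. By (10) and (A3), $\sum_\gamma\kappa_p(\lambda_\gamma,m_\gamma)^p<1$ for large $p$. Lemmas 5.4 and 5.5, with $K_\gamma=P_\gamma$, give (G) with $V=W$.

Now suppose that (D) holds. For $\xi\in(0,1)$, let $\chi=\xi$ on $C$ and $\chi=1$ on $C^c$. Define the symmetric sub-Markov kernels
$$K_\gamma(x,dy)=\chi(x)P_\gamma(x,dy)\chi(y).$$
Splitting $g$ into its parts on $C$ and $C^c$, and using Lemma 3.4, gives
$$\langle g,K_\gamma g\rangle\le(\lambda_\gamma+3\xi)\|g\|_2^2 .$$
The limit in (10) is continuous in $\lambda$, and the inequality there is strict. We may therefore choose $\xi$ small, and then $p$ large, so that $\sum_\gamma\kappa_p(\lambda_\gamma+3\xi,m_\gamma)^p<1$. Lemmas 5.4 and 5.5 provide $W$ satisfying (12).

Put $U=\chi W/\xi$, so that $W\le U\le W/\xi$. Writing $\chi^2P_\gamma$ for the kernel $\chi(x)^2P_\gamma(x,dy)$, we have
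$$(\chi^2P_\gamma)^{m_\gamma}U=\xi^{-1}\chi\,K_\gamma^{m_\gamma}W\le\rho U+b/\xi. \tag{13}$$

It remains to remove the weight $\chi$, for which we use the usual splitting of the kernel. Write $P_\gamma=R_\gamma+S_\gamma$ with $S_\gamma(x,\cdot)=\delta\mathbf 1_C(x)\nu_\gamma$. Choose $\theta\in(0,1)$ so small that $(1-\delta)^{1-\theta}\le\xi^{2\theta}$. For every measurable $F\ge0$,
$$R_\gamma(F^\theta)\le(\chi^2P_\gamma F)^\theta .$$
On $C^c$ this is Jensen's inequality. On $C$, Hölder's inequality bounds the left side by $(1-\delta)^{1-\theta}(P_\gamma F)^\theta$. Iterating and using (13), we see that $V=U^\theta$ satisfies
$$R_\gamma^{m_\gamma}V\le\rho^\theta V+(b/\xi)^\theta .$$

Invariance of $\pi$ gives $\delta\pi(C)\nu_\gamma\le\pi$. Hence $S_\gamma P_\gamma^iV\le\pi(V)/\pi(C)$ for every $i\ge0$. Therefore
$$P_\gamma^{m_\gamma}V=R_\gamma^{m_\gamma}V+\sum_{j=0}^{m_\gamma-1}R_\gamma^jS_\gamma P_\gamma^{m_\gamma-1-j}V\le\rho^\theta V+(b/\xi)^\theta+\frac{m_\gamma\pi(V)}{\pi(C)} .$$
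Finally, $\pi(V)<\infty$ and $V\ge W^\theta\ge1$, so the sublevel sets of $V$ are small for every $P_\gamma$. This is (G). □
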